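# A Square-Root Barrier for Additive Rank Tests of Output Sparse Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph gave one necessary and one sufficient rank condition for a discrete-time linear system to be output controllable with $s$-sparse inputs. We ask how far other rank conditions can narrow the gap between them. We study *additive* tests, which inspect ranks of fixed polynomial matrices and whose ranks add under direct sums of systems. The Kalman and Popov–Belevitch–Hautus tests and Joseph's conditions are all of this kind.

For systems of dimension at most $N$, Joseph's conditions separate minimum sparsity at most $s$ from minimum sparsity above $gs$, where $g=\sqrt{N/s}$. We prove that every additive test of polynomial size with a bounded number of scalar parameters has $g=\Omega(\sqrt{N/s}/\log^{3/2}N)$. We also construct such a test with $g=\lceil\sqrt{N/(s\log N)}\rceil$. The smallest exact additive test without parameters has size $2^{N/(s+1)}$, up to polynomial factors. For fixed $s$, an exact additive test of polynomial size exists if and only if it may use $\Omega(N/\log N)$ parameters. These bounds are unconditional. They concern the form of the test, since the property itself is decidable in polynomial time.

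## I. Introduction

Controllability questions are usually settled by assembling a few matrices from the system data and reading off their ranks. For output controllability with sparse inputs, Joseph [1] found one rank condition that is necessary and another that is sufficient, and asked for a condition that is both. A recent survey [2] lists the question as open and attributes part of the difficulty to the lack of a Popov–Belevitch–Hautus (PBH) type of test. This paper identifies an obstruction to closing the gap with tests of the classical form.

### A. Practical Context

Suppose that several plants share a link that carries $s$ commands per time step, and that each plant responds to its commands after various delays. Some plants can be served at many different times, while others compete for the same few time slots. A rank condition would give the required link capacity by a formula valid for all plants. Our hard instances are of exactly this kind: they are uncoupled single-input delay lines.

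### B. Related Literature

*1) Rank conditions under sparsity:* Joseph and Murthy [3] characterized sparse controllability of the state by the PBH test and one additional rank. For the output, the strongest rank conditions that we know of are those of [1]. PBH tests for output controllability without sparsity are examined in [4].

*2) Actuator scheduling:* Schedules that control the state are constructed in [5], [6]. Kędzierski and Krasoń [7] relate single-use schedules to independent transversals and to rank differences like those in [1]. These works do not bound what rank conditions can achieve. Our upper bounds use Rado's transversal theorem [8], [9].

*3) Lower bounds on the use of ranks:* Hiding one dependent set among exponentially many is a familiar device in matroid theory. For example, Geelen and Whittle [10] show that certifying representability can require exponentially many subset ranks. The tests considered here may form far more general matrices than column subsets, so a different argument is needed. Barriers for rank methods in arithmetic complexity [11] are similar in spirit. Our arrangement of sets with a common core is borrowed from the multiparty disjointness instances of [12].

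### C. Our Contributions

Section II defines additive rank tests, their size, and their gap. Section III contains three results.

- Among additive tests of polynomial size with boundedly many parameters, the conditions of [1] have the best possible gap up to a factor $O(\log^{3/2}N)$. A gain of order $\sqrt{\log N}$, up to rounding, is attainable (Theorems 1 and 2).
- We determine the exponential growth rate of the smallest exact additive test without parameters. We also find the order of the number of parameters needed to make its size polynomial (Theorem 3).
- Exact tests without parameters remain exponentially large, for fixed $s$, when Kronecker products of bounded order are allowed (Theorem 4).

*Notation:* We write $[L]=\{0,\dots,L-1\}$. The column space of $M$ is $\mathcal{CS}(M)$, and $M_P$ consists of the columns indexed by $P$. Logarithms are to base 2.

## II. Output Sparse Controllability and Rank Tests

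A real system $\Sigma=(A,B,C)$ with $m$ inputs and $n$ outputs evolves by
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k .$$
Throughout, $N\ge2$ bounds the numbers of states, inputs, and outputs of every system under discussion. We put $H_k=CA^kB$ and call $k$ a *lag*.

The system is *output $s$-sparse controllable* if inputs with at most $s$ nonzero entries per step can steer it from any state to any output. Equivalently, one can select at most $s$ columns of each $H_k$ so that the selected columns span $\mathbb R^n$ [1, Sec. II]. Let $s^*(\Sigma)$ be the least such positive integer $s$, or $\infty$ if there is none.

For a finite set $T$ of lags, define
$$D(T)=n-\dim\sum_{k\ge0,\;k\notin T}\mathcal{CS}(H_k).$$
The columns selected at lags in $T$ must supply these missing dimensions. Hence
$$s^*\le s\quad\Longrightarrow\quad D(T)\le s|T|\ \text{ for every finite }T. \tag{1}$$

The *direct sum* $\Sigma\oplus\Sigma'$ is obtained by placing the two state matrices, the two input matrices, and the two output matrices in block-diagonal form. The function $D$ adds under direct sums.

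**Definition 1.** A *rank test with $d\ge0$ parameters* specifies two things for each choice of the three system dimensions:

1. matrices $M_1,\dots,M_q$ whose entries are real polynomials in $\lambda\in\mathbb R^d$ and in the entries of $A,B,C$, where $q$ is the same for all dimensions;
2. an arbitrary set $\mathcal A\subseteq\mathbb R^d\times\mathbb Z^q$.

Let $\rho(\lambda,\Sigma)$ be the vector of ranks of $M_1,\dots,M_q$. The test *accepts* $\Sigma$ if $(\lambda,\rho(\lambda,\Sigma))\in\mathcal A$ for every $\lambda$, and *rejects* it otherwise. Its *size* is $S=\sum_i\nu_i\delta_i$, where $\nu_i\ge1$ bounds the number of rows of $M_i$ and $\delta_i\ge1$ bounds the total degree of its entries. The test is *additive* if
$$\rho(\lambda,\Sigma\oplus\Sigma')=\rho(\lambda,\Sigma)+\rho(\lambda,\Sigma')$$
whenever the dimensions of the sum are at most $N$.

**Definition 2.** Let $1\le s\le N$ be an integer and let $g\ge1$ be real. An *$(s,g)$-test* accepts every system with $s^*\le s$ and rejects every system with $s^*>gs$. We call $g$ the *gap*. The test is *exact* if $g=1$.

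Thus a necessary condition for sparsity $s$ that guarantees sparsity at most $gs$ is an $(s,g)$-test. So is a sufficient condition for sparsity $\lfloor gs\rfloor$ that holds whenever $s^*\le s$.

The usual rank conditions are additive. To see this, fix a block pattern and assign the state, input, or output space to each block row and block column. Let each block be a linear combination of products of $I,A,B,C$ and their transposes that map between the assigned spaces. The coefficients may be polynomials in $\lambda$. On a direct sum, permuting rows and columns makes such a matrix block diagonal, so its rank adds.

This construction covers Kalman, PBH, Hankel, Toeplitz, and Rosenbrock matrices, as well as finite-horizon Gramians. A complex parameter counts as two real ones, and a complex matrix is replaced by its real representation, which has twice the rank.

## III. Limits of Rank Tests

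Our main result bounds the gap of every additive test.

**Theorem 1.** Every additive $(s,g)$-test of size $S$ with $d$ parameters satisfies
$$g\ \ge\ \frac{\sqrt{N/s}}{\big[(3d+5)\log(200NS)\big]^{3/2}} .$$

*Proof.* See Appendix A. ∎

In the other direction, size can be traded for a smaller gap.

**Theorem 2.** Let $g\ge1$ be an integer, $L=\lfloor N/(gs+1)\rfloor$, and $b=\lceil L/g\rceil$. For each $d\ge0$, there is an additive $(s,g)$-test with $d$ parameters and size at most
$$3N^2\,2^{\lceil b/\max\{d,1\}\rceil}.$$

*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $d\ge0$ and $c\ge6$. Every additive $(s,g)$-test with $d$ parameters and size at most $N^c$ has
$$g=\Omega\big(\sqrt{N/s}\,/\log^{3/2}N\big),$$
and some such test has $g=\lceil\sqrt{N/(s\log N)}\rceil$.

*Proof.* The first claim follows from Theorem 1. For the stated $g$, Theorem 2 has $L/g\le N/(sg^2)\le\log N$. Hence the size is at most $6N^3\le N^c$. ∎

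### A. Geometric Intuition

An additive test examines each summand without knowing the others. Yet the other summands decide which lags remain available.

**Example 1.** Take two single-input delay lines of length four, with
$$[H_0\ H_1\ H_2\ H_3]=\begin{bmatrix}1&1&1&1\\ \theta_0&\theta_1&\theta_2&\theta_3\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&0&1&0\\0&0&0&1\end{bmatrix},$$
respectively. The second line needs lags 2 and 3. Thus the direct sum has $s^*=1$ exactly when $\theta_0\ne\theta_1$. By changing only the second line, we can make any of the six conditions $\theta_i\ne\theta_j$ decisive. The ranks used by an exact additive test must therefore detect all six on the first line alone.

For longer lines there are exponentially many such conditions, and a small test misses most of them.

To turn this into a large gap, we use $t$ lines. Line $i$ responds at $w$ private lags $P_i$ and at $w$ common lags $T$. If its minor on $P_i$ is nonzero, it can be served privately. Otherwise it needs a lag in $T$. A single line reveals the union $T\cup P_i$, but not how this union is split. For $w$ of order $(d+1)\log(NS)$, the test then cannot separate $s^*=1$ from $s^*\ge t/w$, while the state dimension is only about $t^2w$.

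### B. Exact Tests

**Theorem 3.** Let $L=\lfloor N/(s+1)\rfloor$, and let $S_d$ be the least size of an additive $(s,1)$-test with $d$ parameters. Then
$$\frac{2^L}{N}\le S_0\le 3N^2\,2^L,
\qquad
\frac{2^{L/(3d+5)}}{200N}\le S_d\le 3N^2\,2^{\lceil L/d\rceil}\quad(d\ge1).$$
In particular, for fixed $s$, the size $S_d$ is polynomial in $N$ if and only if $d=\Omega(N/\log N)$.

*Proof.* See Appendix D. ∎

The lower bounds use only $s+1$ inputs. So even for the question whether two actuators can control the output by taking turns, an additive test with one complex spectral parameter needs size $2^{\Omega(N)}$.

### C. Tests with Kronecker Products

Kronecker products break additivity, but only in a limited way. We say that a test without parameters has *order $h$* if
$$\sum_{J\subseteq\{0,\dots,h\}}(-1)^{|J|}\,\rho\Big(\bigoplus_{j\in J}\Sigma_j\Big)=0 \tag{2}$$
whenever $\Sigma_0\oplus\dots\oplus\Sigma_h$ has dimensions at most $N$. The empty sum contributes zero. Order one is additivity.

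Suppose that the block construction of Section II is carried out on $h$-fold tensor products of the three spaces, with Kronecker products of $h$ factors as its terms. On a direct sum, the resulting matrix splits into diagonal blocks indexed by $h$-tuples of summands. Each tuple omits one of the $h+1$ summands, so its contribution to (2) cancels. Such a test therefore has order $h$.

**Theorem 4.** Let $h\ge1$ and $\ell=\lfloor N/(h(hs+1))\rfloor$. Every $(s,1)$-test of order $h$ without parameters has size at least $2^{\ell-h+1}/N$.

*Proof.* See Appendix D. ∎

### D. Computational Complexity

These results do not imply computational hardness. By Lemma 2 in Appendix C, the lags in $[nN]$ always suffice. Choosing independent columns with at most $s$ per lag is then a matroid intersection problem, which takes polynomially many arithmetic operations [13].

The lower bounds also do not cover matrices that mix the input coordinates with constant weights. For instance, Lemma 2 shows that
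$$[H_0G_0\ \cdots\ H_{nN-1}G_{nN-1}],\qquad G_k\in\mathbb R^{m\times s},$$
has rank $n$ for almost all weights if $s^*\le s$, and for no weights otherwise. This is the standard use of generic weights [14]. It escapes the barrier because the weights couple inputs of different summands.

### E. Comparison with Existing Results

*1) Output sparse controllability:* Put $W=[A^{N-1}B\ \cdots\ B]$ and $R_i=\operatorname{rank}(CA^iW)-\operatorname{rank}(CA^{i+1}W)$.

**Theorem A** ([1, Thm. 1]). If $s^*\le s$, then $\operatorname{rank}(CW)=n$ and $R_0+\dots+R_i\le(i+1)s$ for all $i$. If $\operatorname{rank}(CW)=n$ and $\min\{m,\max_iR_i\}\le s$, then $s^*\le s$.

Since $R_i=0$ for $i\ge N$, the necessary condition is an additive test of size $O(N^3)$ without parameters. Suppose that a system passes it. Together with (6) in Appendix C, this gives
$$R_i\le\min\{(i+1)s,\ N/(i+1)\}\le\sqrt{Ns}.$$
The sufficient condition then yields $s^*\le\sqrt{Ns}$. Thus Theorem A provides a test with gap $\sqrt{N/s}$. By Corollary 1, additive tests of polynomial size with boundedly many parameters can improve this by a factor of at most $O(\log^{3/2}N)$.

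Our hard instances have long nilpotent Jordan blocks. This is consistent with [1], where the two conditions are shown to coincide for diagonalizable $A$.

*2) Sparse controllability of the state:*

**Theorem B** ([3, Thm. 1]). The state is controllable with $s$-sparse inputs if and only if $[\lambda I-A\ \ B]$ has full row rank for all $\lambda\in\mathbb C$ and $\dim\ker A\le s$.

This is an exact additive test of size $O(N)$ with two real parameters. Output controllability without sparsity also has a small exact test, namely $\operatorname{rank}(CW)=n$. Theorem 3 shows that combining the two requirements makes the size exponential for fixed $s$ and $d$.

## IV. Conclusion

Among additive rank tests of polynomial size with boundedly many parameters, the conditions of [1] are optimal up to a polylogarithmic factor. For fixed sparsity and boundedly many parameters, an exact additive test must be exponentially large. The power of the logarithm in Corollary 1 remains undetermined between $1/2$ and $3/2$. We also do not know the best gap for tests of a fixed order $h\ge2$.

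## Appendix A. Proof of Theorem 1

The main tool says that a small test can detect only a few hyperplanes.

Let $M_1,\dots,M_q$ be real polynomial matrices in $(\lambda,\theta)\in\mathbb R^d\times\mathbb R^p$, where $2\le p\le N$. Suppose that their size, measured as in Definition 1, is at most $S$, and let $\rho(\lambda,\theta)$ be their rank vector. Call a nonzero vector $a\in\mathbb R^p$ *visible* if for every $\theta\in a^\perp$ there is a $\lambda$ such that
$$\{\theta'\in\mathbb R^p:\rho(\lambda,\theta')=\rho(\lambda,\theta)\}\subseteq a^\perp. \tag{3}$$

**Lemma 1.** The visible vectors have at most $\Gamma$ distinct supports, where $\Gamma=S$ if $d=0$, and $\Gamma=(200NS)^{3d+4}$ if $d\ge1$.

*Proof.* See Appendix B. ∎

We prove the theorem in four steps. Step A builds delay lines with many relevant hyperplanes. Step B chooses hyperplanes that are not visible. Step C produces two systems that the test cannot separate, and Step D evaluates the bound.

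### A. A Family of Delay Lines

A delay line of length $L$ has state basis $e_0,\dots,e_{L-1}$, with $Ae_k=e_{k+1}$ for $k<L-1$, $Ae_{L-1}=0$, and $B=e_0$. Thus $H_k$ is column $k$ of $C$ for $k<L$, and $H_k=0$ afterwards.

For $E\subseteq[L]$, $1\le w\le|E|$, and $\theta\in\mathbb R^E$, let $\Delta_{E,w}(\theta)$ be the delay line with $w$ outputs and
$$Ce_k=(1,k,\dots,k^{w-2},\theta_k)^\top\quad(k\in E),\qquad Ce_k=0\quad(k\notin E).$$
For $w=1$, the column is just $\theta_k$.

Let $P\subseteq E$ have $w$ elements. Expansion along the last row gives
$$\det C_P=\langle a_{E,P},\theta\rangle . \tag{4}$$
The cofactors are, up to sign, Vandermonde determinants with distinct nodes. Hence $a_{E,P}$ has support exactly $P$.

The entries of $\Delta_{E,w}(\theta)$ are affine in $\theta$. Evaluating the matrices of the test on this family therefore gives polynomial matrices in $(\lambda,\theta)$ of size at most $S$. Visibility of $a_{E,P}$ will refer to these matrices. By Lemma 1, for fixed $E$ and $w$ with $|E|\ge2$, at most $\Gamma$ sets $P$ have $a_{E,P}$ visible.

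### B. Choosing the Common Lags

Put
$$w=\Big\lfloor\Big(\frac{N}{6sg^2}\Big)^{1/3}\Big\rfloor,\qquad t=\lfloor gw\rfloor+1,\qquad L=(t+1)w,$$
and assume for now that $w\ge1$. Then $t\le2gw$ and $t+1\le3gw$, so $stL\le6sg^2w^3\le N$. We claim that
$$\binom{2w}{w}\le t\,\Gamma. \tag{5}$$

Suppose that (5) fails. Split $[L]$ uniformly at random into sets $T,P_1,\dots,P_t$ of size $w$, and put $E_i=T\cup P_i$ and $a_i=a_{E_i,P_i}$. Given $E_i$, the set $P_i$ is uniform among its $w$-element subsets. Hence $a_i$ is visible with probability at most $\Gamma/\binom{2w}{w}<1/t$. We can therefore fix a partition for which no $a_i$ is visible.

By the definition of visibility, there are points $\theta^{(i)}\in a_i^\perp$ with the following property. For every $\lambda$, there is a point $\zeta^{(i)}\notin a_i^\perp$ such that
$$\rho\big(\lambda,\Delta_{E_i,w}(\zeta^{(i)})\big)=\rho\big(\lambda,\Delta_{E_i,w}(\theta^{(i)})\big).$$

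### C. Two Systems That the Test Cannot Separate

Let $\Sigma$ be the direct sum of $s$ copies of each $\Delta_{E_i,w}(\theta^{(i)})$. It has $stL$ states, $st$ inputs, and $stw$ outputs, all at most $N$.

By (4), each summand has $D(T)\ge1$. Thus $\Sigma$ has $D(T)\ge st$, and (1) gives $s^*(\Sigma)\ge st/w>gs$. The test rejects $\Sigma$, so $(\lambda,\rho(\lambda,\Sigma))\notin\mathcal A$ for some $\lambda$.

For this $\lambda$, take the points $\zeta^{(i)}$ from Step B, and form $\Sigma'$ by replacing each $\theta^{(i)}$ with $\zeta^{(i)}$. The dimensions are unchanged, and additivity gives $\rho(\lambda,\Sigma')=\rho(\lambda,\Sigma)$. Hence the test also rejects $\Sigma'$.

On the other hand, at each lag in $P_i$, select the inputs of the $s$ copies of line $i$. The sets $P_i$ are disjoint, so at most $s$ inputs are used per lag. After reordering, the selected columns form a block-diagonal matrix whose blocks are invertible by (4). Thus $s^*(\Sigma')\le s$, and the test must accept $\Sigma'$. This contradiction proves (5).

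### D. Evaluating the Bound

We have $\binom{2w}{w}\ge4^w/(2w+1)$ and $2w+1\le L$. So (5) gives $4^w\le tL\Gamma\le N\Gamma$. The inequality $4^w\le N\Gamma$ also holds when $w=0$. In all cases,
$$\Big(\frac{N}{6sg^2}\Big)^{1/3}<w+1\le\tfrac12\log(4N\Gamma)\le\tfrac12(3d+5)\log(200NS).$$
Cubing and solving for $g$ proves the theorem. ∎

## Appendix B. Proof of Lemma 1

First let $d=0$. For each $M_i$, choose a minor of largest order that is not the zero polynomial, taking 1 if $M_i=0$. The product $f$ of these minors is a nonzero polynomial of degree at most $S$, and $\rho$ is constant on $\{f\ne0\}$.

This set is not contained in any hyperplane. So if $a$ is visible, then $f$ vanishes on $a^\perp$, and the linear form $\langle a,\theta\rangle$ divides $f$. Forms with different supports are not proportional. Hence there are at most $S$ supports.

Now let $d\ge1$. We use two standard facts.

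- **(F1)** Polynomial images of semialgebraic sets are semialgebraic. If $Z\subseteq\mathbb R^k$ is semialgebraic, then $\overline Z\setminus Z$ has dimension less than $k$, and so has measure zero [15, Ch. 2].
- **(F2)** For $k\ge2$, any $j$ real polynomials of degree at most $\delta\ge1$ in $k$ variables have at most $(50\delta j)^k$ sign patterns in $\{-,0,+\}^j$. This follows from the Warren-type bound $(50\delta j/k)^k$ for $j\ge k\ge2$ [16, Thm. 6.2.1] by repeating each polynomial $k$ times.

Let $F_{i,j}$ be the sum of the squares of the minors of order $j\ge1$ of $M_i$, or zero if there are none. These polynomials have degree at most $2S$, and at most $S$ of them are nonzero. For a rank vector $r$, put
$$F_r=\sum_iF_{i,r_i+1},\qquad 
\mathcal G_r=\big\{(\theta,\ \mu\nabla_\theta F_r(\lambda,\theta)):\ \lambda\in\mathbb R^d,\ \theta\in\mathbb R^p,\ \mu\in\mathbb R\big\}.$$
Then $F_r\ge0$, with equality exactly where $\rho\le r$ entrywise.

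We show that visible vectors are limits of scaled gradients. We then confine $\theta$ to one line, which leaves only $d+2$ variables for the count.

### A. Visible Vectors Are Limits of Scaled Gradients

Let $\theta\in a^\perp$ and $\lambda$ satisfy (3), and put $r=\rho(\lambda,\theta)$. We claim that $(\theta,a)\in\overline{\mathcal G_r}$. The argument is the penalty proof of the Lagrange multiplier rule [17].

Rank is lower semicontinuous, so $\rho(\lambda,\cdot)\ge r$ on some closed ball $U$ centered at $\theta$. Every zero of $F_r(\lambda,\cdot)$ in $U$ therefore has rank vector $r$, and lies in $a^\perp$ by (3).

For $j=1,2,\dots$, let $z_j$ minimize
$$jF_r(\lambda,z)-\langle a,z\rangle+\|z-\theta\|^2$$
over $z\in U$. The value at $z=\theta$ is zero, so
$$jF_r(\lambda,z_j)+\|z_j-\theta\|^2\le\langle a,z_j\rangle .$$
The right side is bounded. Thus any limit point $z$ of the sequence has $F_r(\lambda,z)=0$. It follows that $\langle a,z\rangle=0$, and then that $z=\theta$. Hence $z_j\to\theta$.

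For large $j$, the point $z_j$ is interior to $U$, so
$$j\nabla_\theta F_r(\lambda,z_j)=a-2(z_j-\theta)\longrightarrow a .$$
This proves the claim.

### B. Restriction to One Line

Let $a_1,\dots,a_V$ be visible vectors with distinct supports. Choose $v$ with $\langle a_l,v\rangle\ne0$ for all $l$, and let $\pi$ be the orthogonal projection onto $v^\perp$. For each rank vector $r$ and each open box $O\subseteq\mathbb R^{2p}$ with rational corners, put
$$Z_{r,O}=\{\pi(z):(z,\xi)\in\mathcal G_r\cap O\}.$$
These sets are semialgebraic, and there are countably many. By (F1), some $\eta\in v^\perp$ lies in none of the sets $\overline{Z_{r,O}}\setminus Z_{r,O}$.

The line $\eta+\mathbb Rv$ meets $a_l^\perp$ in a point $\theta^{(l)}$. Choose $\lambda^{(l)}$ satisfying (3) for this point, and put $r^{(l)}=\rho(\lambda^{(l)},\theta^{(l)})$.

If $O$ contains $(\theta^{(l)},a_l)$, then Step A gives $\eta\in\overline{Z_{r^{(l)},O}}$. By the choice of $\eta$, we get $\eta\in Z_{r^{(l)},O}$. Shrinking $O$ shows that $a_l$ lies in the closure of the image of $\Psi_{r^{(l)}}$, where
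$$\Psi_r(\lambda,\tau,\mu)=\mu\,\nabla_\theta F_r(\lambda,\eta+\tau v).$$

### C. Counting the Supports

Each $r^{(l)}$ is determined by a sign pattern of the polynomials $F_{i,j}(\lambda,\eta+\tau v)$ in $d+1$ variables. By (F2), the vectors $r^{(l)}$ take at most $(100S^2)^{d+1}$ values.

Choose $\varepsilon>0$ smaller than the square of every nonzero entry of $a_1,\dots,a_V$. If $\Psi_r$ is close enough to $a_l$, then the support of $a_l$ is $\{k:(\Psi_r)_k^2-\varepsilon>0\}$. For fixed $r$, these are $p$ polynomials of degree at most $4S$ in $d+2$ variables. By (F2), they yield at most $(200Sp)^{d+2}$ supports. Therefore
$$V\le(100S^2)^{d+1}(200Sp)^{d+2}\le(200NS)^{3d+4}.\qquad ∎$$

## Appendix C. Proof of Theorem 2

We first prove a converse to (1) that involves only the first few lags.

**Lemma 2.** Let $s\ge1$ be an integer. If $D(T)\le s|T|$ for all $T\subseteq[\lfloor N/(s+1)\rfloor]$, then $s^*\le s$, and the spanning columns can be selected at lags in $[nN]$.

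*Proof.* By the Cayley–Hamilton theorem, $\mathcal X_k=\mathcal{CS}(A^kW)$ equals $\sum_{j\ge k}\mathcal{CS}(A^jB)$. The matrix $A$ maps $\mathcal X_k/\mathcal X_{k+1}$ onto $\mathcal X_{k+1}/\mathcal X_{k+2}$. So the dimensions of these quotients are nonincreasing, and their sum is at most $N$. Also, $C$ maps $\mathcal X_k/\mathcal X_{k+1}$ onto $C\mathcal X_k/C\mathcal X_{k+1}$, which has dimension $R_k$. Hence
$$R_k\le N/(k+1). \tag{6}$$
In particular, $R_k\le s$ for $k\ge\lfloor N/(s+1)\rfloor$.

Let $T$ be finite with largest element $k$. The span of the $H_j$ with $j\notin T$ contains $C\mathcal X_{k+1}$, while $\mathcal{CS}(H_k)\subseteq C\mathcal X_k$. Thus
$$D(T)\le D(T\setminus\{k\})+R_k.$$
Removing largest elements one at a time extends the hypothesis $D(T)\le s|T|$ to all finite $T$.

The defect form of Rado's theorem [8], [9] concerns finite sets of vectors $\mathcal V_1,\dots,\mathcal V_j$. It states that the largest number of independent vectors that can be chosen, at most one from each set, is
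$$\min_{I\subseteq\{1,\dots,j\}}\Big(j-|I|+\dim\operatorname{span}\bigcup_{i\in I}\mathcal V_i\Big).$$
Apply it to $s$ copies of the column set of each $H_k$ with $k\in[nN]$. The largest rank of a selection is then
$$\min_{T\subseteq[nN]}\Big(s|T|+\dim\sum_{k\in[nN]\setminus T}\mathcal{CS}(H_k)\Big).$$

A term with $|T|\ge n$ is at least $n$. If $|T|<n$, then $T$ misses one of the intervals $jN+[N]$ with $j\in[n]$. The matrices $H_k$ in that interval span $C\mathcal X_{jN}$, which contains $\mathcal{CS}(H_k)$ for all $k\ge nN$. The term therefore equals $s|T|+n-D(T)$, which is at least $n$. ∎

We now prove the theorem. Split $[L]$ into $b$ intervals of length at most $g$. The test requires
$$D(X)\le s|X|\quad\text{for each of the }2^b\text{ unions }X\text{ of these intervals}. \tag{7}$$
By (1), it accepts when $s^*\le s$.

Conversely, suppose that (7) holds. For $T\subseteq[L]$, let $X$ be the union of the intervals that meet $T$. Then
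$$D(T)\le D(X)\le s|X|\le gs|T|.$$
Lemma 2, applied with $gs$ in place of $s$, gives $s^*\le gs$.

It remains to bound the size. Since $L\le N$, the Cayley–Hamilton theorem shows that $n-D(X)$ is the rank of the block row formed by the $H_k$ with $k\in[2N]\setminus X$. This matrix has at most $N$ rows and degree at most $2N+1$, and its rank is additive. This proves the case $d=0$.

For $d\ge1$, distribute the intervals among $d$ groups of at most $e=\lceil b/d\rceil$ intervals each. If lag $k$ lies in the $i$th interval of group $j$, let $p_k$ be the polynomial in $\lambda_j$ of degree less than $2^e$ whose value at each integer in $[2^e]$ is the $i$th binary digit of that integer. Put $p_k=1$ for $k\ge L$.

On the grid $\lambda\in[2^e]^d$, the single matrix $[p_0H_0\ \cdots\ p_{2N-1}H_{2N-1}]$ gives every rank needed in (7). Let $\mathcal A$ impose (7) on this grid and nothing elsewhere. The test is additive and has size at most $N(2N+2^e)\le3N^22^e$. ∎

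## Appendix D. Proofs of Theorems 3 and 4

The upper bounds in Theorem 3 are Theorem 2 with $g=1$. The lower bounds share one construction.

### A. Reserving Lags

Let $h\ge1$ and $\ell=\lfloor N/(h(hs+1))\rfloor$, where $h=1$ for Theorem 3. If $\ell\le1$, the claimed lower bounds are at most 1, so assume that $\ell\ge2$. All delay lines below have length $h\ell$.

Split $E=[h\ell]$ into $h$ intervals of length $\ell$, and choose a subset $T_j$ of size $\lfloor\ell/2\rfloor$ in the $j$th interval. Put
$$T=\bigcup_jT_j,\qquad P=E\setminus T,\qquad w=h\lceil\ell/2\rceil=|P|.$$
Let $\Sigma_0(\theta)=\Delta_{E,w}(\theta)$. For $1\le j\le h$, let $\Sigma_j$ be the direct sum of $s$ copies of the delay line whose outputs are the states indexed by $T_j$. The system
$$\Sigma(\theta)=\Sigma_0(\theta)\oplus\Sigma_1\oplus\dots\oplus\Sigma_h$$
has $(hs+1)h\ell\le N$ states, and no more inputs or outputs than states.

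If $\theta\in a_{E,P}^\perp$, then $D(T)\ge1+s|T|$, so $s^*>s$ by (1). Otherwise, select the input of $\Sigma_0$ at the lags in $P$, and the $s$ inputs of $\Sigma_j$ at the lags in $T_j$. By (4), these columns span the output space. Hence
$$s^*(\Sigma(\theta))\le s\iff\langle a_{E,P},\theta\rangle\ne0. \tag{8}$$

### B. Lower Bounds in Theorem 3

Take $h=1$, so that $\ell=L$, and consider an exact additive test. Let $\theta\in a_{E,P}^\perp$. By (8), the test rejects $\Sigma(\theta)$ at some $\lambda$.

If $\rho(\lambda,\Sigma_0(\theta'))=\rho(\lambda,\Sigma_0(\theta))$, then additivity forces the test to reject $\Sigma(\theta')$ as well. By (8) again, $\theta'\in a_{E,P}^\perp$. So $a_{E,P}$ is visible for the family $\Sigma_0$.

This family does not depend on $P$, and $P$ is an arbitrary subset of size $\lceil L/2\rceil$. Lemma 1 gives
$$\Gamma\ge\binom{L}{\lceil L/2\rceil}\ge\frac{2^L}{L+1}\ge\frac{2^L}{N}.$$
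For $d=0$, this says $S\ge2^L/N$. For $d\ge1$, it implies $(200NS)^{3d+5}\ge2^L$. ∎

### C. Lower Bound in Theorem 4

Consider an exact test of order $h$. For $1\le j\le h$, evaluate its matrices on the $2^{h-1}$ systems
$$\Sigma_0(\theta)\oplus\bigoplus_{i\in J}\Sigma_i,\qquad J\subseteq\{1,\dots,h\}\setminus\{j\}.$$
As in Appendix B, choose from each resulting matrix a minor of largest order that is not the zero polynomial. Let $f_j(\theta)$ be the product of these minors. It is nonzero, has degree at most $2^{h-1}S$, and can be chosen independently of $T_j$.

Suppose that no $f_j$ vanishes identically on $a_{E,P}^\perp$. Then there are points $\theta\in a_{E,P}^\perp$ and $\theta'\notin a_{E,P}^\perp$ at which all the $f_j$ are nonzero. Every proper sub-sum of $\Sigma_0,\dots,\Sigma_h$ has the same rank vector at these two points. By (2), so does the full sum. This contradicts (8).

Hence, for every choice of $(T_1,\dots,T_h)$, the form $\langle a_{E,P},\theta\rangle$ divides some $f_j$. For fixed $j$ and fixed $T_i$ with $i\ne j$, different choices of $T_j$ give forms with different supports. At most $2^{h-1}S$ of these forms divide $f_j$. Counting all tuples $(T_1,\dots,T_h)$ gives
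$$\frac{2^\ell}{\ell+1}\le\binom{\ell}{\lfloor\ell/2\rfloor}\le h\,2^{h-1}S .$$
Since $h(\ell+1)\le N$, we obtain $S\ge2^{\ell-h+1}/N$. ∎
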